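# Bootstrap Confidence Sets for Differentiable Hilbert-Valued Parameters without a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for a pathwise differentiable Hilbert-valued parameter can be built by bootstrapping the norm of a one-step estimator. Their justification is a central limit theorem, which requires either a square-integrable efficient influence function or a fixed, square-summable regularization. We ask whether the confidence sets themselves need these conditions, and we find that the answer depends on the nominal level. Above $5/(2e)\approx 0.9197$, they do not. Asymptotic coverage is at least nominal with no moment condition on the norm of the influence function, and the regularization may be removed at any speed. This threshold is sharp: for one fixed parameter and distribution, coverage at every lower level tends to zero along a subsequence. Thus 95% sets remain valid, while 90% sets need not. We also bound the radius of the sets and give multipliers that restore validity at all levels above one half. The proof rests on a quantile comparison for weighted sums of squared Poisson variables.

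## 1 Introduction

Many targets in causal inference are functions, such as the density of a counterfactual outcome (Kennedy et al., 2021). Luedtke and Chung (2024) showed that several of these are pathwise differentiable as elements of a Hilbert space. They constructed one-step estimators from a Hilbert-valued efficient influence function (EIF), and they calibrated confidence sets with the bootstrap of Efron (1979).

Their guarantees pass through a tight Gaussian limit, and this takes more than pathwise differentiability. Differentiability makes the efficient covariance operator bounded, whereas tightness requires it to have finite trace. Even the existence of an EIF does not close this gap. They therefore either assume that the EIF is Bochner square integrable or damp its coordinates by a fixed square-summable sequence $\beta$. They leave open whether $\beta$ may depend on the sample size. We ask a broader question: *do the confidence sets remain valid when there is no Gaussian limit at all?*

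Bootstrap theory gives little reason to expect so. The bootstrap central limit theorem holds only when the ordinary one does (Giné and Zinn, 1990). Under heavy tails, the bootstrap law has a random limit driven by Poisson weights on the largest observations (Athreya, 1987; Knight, 1989). In growing dimension $d$, the law of the norm can still be approximated under moment conditions (Xu et al., 2014). For isotropic data, Fang and Koike (2020) justify Efron's bootstrap when $d=o(n^{3/4})$ under fourth moments, and when $d=o(n)$ under sub-Gaussian tails. Further approximations for Euclidean and Hilbert norms appear in Ferger (2026), Chakraborty and Das (2026), and Naumov et al. (2026). This approach yields coverage by showing that two laws are close, so it does not apply when the bootstrap law is wrong.

Other works seek conservative inference. They modify the bootstrap radius by inflation or by concentration inequalities (Arlot et al., 2010; Deng, 2020; Austern and Syrgkanis, 2020; Maillard and Saumard, 2026). Left unmodified, an inconsistent bootstrap can err in either direction (El Karoui and Purdom, 2016). We are not aware of earlier work that determines the levels at which the unmodified bootstrap ball is valid when the norm has no moments.

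Our contributions are the following.

1. We show that the bootstrap confidence set is asymptotically valid at every level above $5/(2e)$. The regularization may vanish at any speed, and none is needed when an EIF exists.
2. We show that every lower level can fail completely, even for a linear parameter that has an EIF.
3. We show that, when the trace is infinite, the radius exceeds the realized estimation error by at most a constant factor.
4. We give a multiplier bootstrap that is valid at every level above one half.
5. We deduce that Efron's ball for a mean is valid at levels above $5/(2e)$, uniformly over all dimensions, under $2+\delta$ moments of one-dimensional projections.

We study the sample-splitting version of the one-step estimator. Proofs are collected in the appendices.

## 2 Pathwise differentiability and constructing confidence sets

### 2.1 Notation

Let $Z_1,\dots,Z_n$ be iid draws from $P_0\in\mathcal P$, with empirical distribution $P_n$. Let $\widehat P_n\in\mathcal P$ be fitted on an independent training sample, with $P_0\ll\widehat P_n$. Subscripts $0$ and $n$ stand for $P_0$ and $\widehat P_n$.

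The parameter $\nu$ takes values in a real separable Hilbert space $\mathcal H$ with orthonormal basis $(h_k)$. Expectations in $\mathcal H$ are weak: $\langle EX,h\rangle=E\langle X,h\rangle$. The operator, Hilbert–Schmidt and Frobenius norms carry the subscripts op, HS and F. We write $\Pr^\sharp$ for probability given all of the data, and we set
$$\alpha_\star:=\Pr\{\mathrm{Poisson}(1)\ge3\}=1-\frac5{2e}=0.08030\ldots$$

### 2.2 Efficient influence operators and functions

We use the definitions of Luedtke and Chung (2024). The parameter is pathwise differentiable at $P$ if there is a bounded linear map $\dot\nu_P$ from the tangent space to $\mathcal H$ such that
$$\|\nu(P_\epsilon)-\nu(P)-\epsilon\dot\nu_P(s)\|=o(\epsilon)$$
along every quadratic mean differentiable submodel with score $s$. The adjoint $\dot\nu_P^*$ is the efficient influence operator. An EIF is a map $\phi_P$ such that, for $P$-almost every $z$, $\dot\nu_P^*(h)(z)=\langle\phi_P(z),h\rangle$ for all $h$. This definition says nothing about moments of $\|\phi_P\|$.

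### 2.3 The one-step estimator and its confidence set

Let $\beta_n\in[0,1]^{\mathbb N}$ be a function of the training sample. Define
$$\Gamma_nh:=\sum_k\beta_{n,k}\langle h,h_k\rangle h_k,\qquad \phi_n:=\sum_k\beta_{n,k}\,\dot\nu_n^*(h_k)\,h_k,\qquad \widetilde\nu_n:=\Gamma_n\nu(\widehat P_n)+P_n\phi_n .$$
We require the series defining $\phi_n(z)$ to converge for $P_0$-almost every $z$. This always holds if $\beta_n\in\ell^2$. If $\nu$ has an EIF at $\widehat P_n$, it holds for every $\beta_n$, and $\beta_n=(1,1,\dots)$ gives the unregularized estimator.

Let $W$ be multinomial with $n$ trials and $n$ equally likely cells. Let $\widehat\zeta_n$ be the $(1-\alpha)$-quantile under $\Pr^\sharp$ of $n^{-1}\|\sum_i(W_i-1)\phi_n(Z_i)\|^2$. The confidence set is
$$\mathcal C_n:=\{h\in\mathcal H:\ n\|\widetilde\nu_n-\Gamma_nh\|^2\le\widehat\zeta_n\}.$$
This is the spherical set of Luedtke and Chung (2024, Sections 4.2 and 5.2), computed on one sample split.

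## 3 An example with no Gaussian limit

**Example 1** (Counterfactual density function). Let $Z=(U,A,Y)$ consist of covariates, a binary treatment and an outcome. Let $g_P(u)$ be the propensity. Let $p_P(\cdot\mid u)$ be the density of $Y$ given $A=1$ and $U=u$, relative to a probability measure $\lambda$. Suppose that $g_P\ge1/M$ and $p_P\le M$ throughout the model.

The parameter $\nu(P)=E_P\,p_P(\cdot\mid U)$ is pathwise differentiable in $L^2(\lambda)$ (Luedtke and Chung, 2024, Example 1a). With $m_{P,h}(u):=\langle h,p_P(\cdot\mid u)\rangle$,
$$\dot\nu_P^*(h)(z)=\frac a{g_P(u)}\{h(y)-m_{P,h}(u)\}+m_{P,h}(u)-\langle\nu(P),h\rangle .$$
If $\nu(P_0)\ge c>0$, the law of total variance gives
$$P_0\dot\nu_0^*(h)^2\ \ge\ c\|h\|^2-\langle\nu(P_0),h\rangle^2. \tag{1}$$
The efficient covariance operator then has infinite trace whenever $L^2(\lambda)$ is infinite-dimensional. For a continuous outcome there is no EIF. For an outcome with countably infinite support, point evaluation is bounded and an EIF exists, but it is not square integrable.

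## 4 Performance guarantees when there is no Gaussian limit

### 4.1 Coverage at levels above $5/(2e)$

Suppose that $\nu$ is pathwise differentiable at $P_0$ and $\widehat P_n$, with $\dot\nu_0\ne0$. We impose three conditions.

- **(C1)** $\sup_{\|h\|\le1}\operatorname{var}_0[\dot\nu_n^*(h)-\dot\nu_0^*(h)]=o_p(1)$.
- **(C2)** $\sup_{\|h\|\le1}|\langle\nu(\widehat P_n)-\nu(P_0),h\rangle+P_0\dot\nu_n^*(h)|=o_p(n^{-1/2})$.
- **(C3)** $\beta_{n,k}\to1$ in probability for each $k$.

The first two are the usual drift and remainder conditions for the real-valued parameters $\langle\nu,h\rangle$, taken uniformly in $h$. The third involves no rate. Write $X_i:=\phi_n(Z_i)-P_0\phi_n$.

**Theorem 1** (Asymptotically valid confidence set). *Suppose (C1)–(C3) hold.*

*(i) If $\alpha<\alpha_\star$, then $\liminf_n\Pr\{\nu(P_0)\in\mathcal C_n\}\ge1-\alpha$.*

*(ii) If $\sum_i\|X_i\|^4=o_p\big(n^2+\sum_{i,j}\langle X_i,X_j\rangle^2\big)$, then $\Pr\{\nu(P_0)\in\mathcal C_n\}\to1-\alpha$ for every $\alpha\in(0,1)$.*

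Part (i) is the main result. It allows a few observations to dominate the estimation error. Part (ii) includes the classical case, in which $\phi_n$ converges in mean square to a square-integrable EIF. There $\max_i\|X_i\|^2=o_p(n)$ and $\sum_i\|X_i\|^2=O_p(n)$.

### 4.2 Failure at lower levels

**Theorem 2** (Sharpness of the threshold). *There are a locally nonparametric model, a linear $\ell^2$-valued parameter with an EIF at every distribution, and a fixed $P_0$ with the following properties. With $\beta_n=(1,1,\dots)$, the suprema in (C1) and (C2) are zero. Also, $E_0\|\phi_0\|^q<\infty$ for all $0<q<2$. Nevertheless, for every $\alpha>\alpha_\star$,*
$$\liminf_n\Pr\{\nu(P_0)\in\mathcal C_n\}=0 .$$

The constant has a simple origin. Suppose that $X_1$ is far longer than the other observations. It contributes $\|X_1\|^2$ to $\|\sum_iX_i\|^2$ and $(W_1-1)^2\|X_1\|^2$ to the bootstrap analogue. The latter is larger exactly when $W_1\ge3$. If $\alpha$ exceeds the probability of this event, coverage depends on lower-order terms, which the bootstrap can miss.

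### 4.3 Size of the confidence sets

The validity in Theorem 1 is not due to an excessive radius.

**Theorem 3** (Radius and realized error). *Suppose (C1)–(C3) hold and $\sum_kP_0\dot\nu_0^*(h_k)^2=\infty$. Let $v_n:=n^{-1}\sum_i\|X_i\|^2$. Then*
$$n\|\widetilde\nu_n-\Gamma_n\nu(P_0)\|^2/v_n\overset p\to1\qquad\text{and}\qquad\widehat\zeta_n\le v_n/\alpha .$$
*If also $\max_i\|X_i\|^2=o_p(nv_n)$, then $\widehat\zeta_n/v_n\overset p\to1$.*

### 4.4 Confidence sets for lower levels

The threshold $5/(2e)$ is a feature of the resampling weights, and other weights lower it.

**Theorem 4** (Validity at all levels above one half). *Let $w_1,\dots,w_n$ be iid and symmetric, with $w_i^2$ uniform on $[0,2]$. Define $\widehat\zeta_n$ instead from $n^{-1}\|\sum_iw_i\{\phi_n(Z_i)-P_n\phi_n\}\|^2$. Then Theorems 1 and 3 hold with $1/2$ in place of $\alpha_\star$.*

## 5 Performance guarantees for Hilbert-valued sample means

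### 5.1 A result for triangular arrays

Theorems 1, 3 and 4 follow from a result about sample means. For each $n$, let $X_1,\dots,X_n$ be iid copies of an $\mathcal H$-valued variable $X=X^{(n)}$ with mean zero and covariance operator $\Sigma_n$. We assume the following.

- **(A1)** $\sup_n\|\Sigma_n\|_{\rm op}<\infty$, and $\Sigma_n\to\Sigma\ne0$ in the weak operator topology. If $\Sigma$ is Hilbert–Schmidt, the convergence is in operator norm.
- **(A2)** For each $h$, the variables $\langle X^{(n)},h\rangle^2$ are uniformly integrable.

For deterministic $R_n\in\mathcal H$ with $\|R_n\|=o(n^{-1/2})$, let
$$T:=\Big\|\sum_iX_i+nR_n\Big\|^2,\qquad T^\sharp:=\Big\|\sum_i(W_i-1)X_i\Big\|^2 .$$
Let $\widehat q$ be the $(1-\alpha)$-quantile of $T^\sharp$ under $\Pr^\sharp$. Let $K$ be the Gram matrix, with $K_{ij}=\langle X_i,X_j\rangle$.

**Theorem 5** (Bootstrap balls under weak second moments). *Suppose (A1) and (A2) hold.*

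*(i) If $\alpha<\alpha_\star$, then $\liminf_n\Pr(T\le\widehat q)\ge1-\alpha$.*

*(ii) If $\sum_iK_{ii}^2=o_p(n^2+\|K\|_{\rm F}^2)$, then $\Pr(T\le\widehat q)\to1-\alpha$ for all $\alpha\in(0,1)$.*

*(iii) If $\operatorname{tr}\Sigma=\infty$, then $T/\operatorname{tr}K\overset p\to1$ and $\widehat q\le\operatorname{tr}K/\alpha$. If also $\max_iK_{ii}=o_p(\operatorname{tr}K)$, then $\widehat q/\operatorname{tr}K\overset p\to1$.*

*(iv) For $T^\sharp=\|\sum_iw_i(X_i-\bar X)\|^2$ with the multipliers of Theorem 4, parts (i)–(iii) hold with $1/2$ in place of $\alpha_\star$.*

The theorem applies equally along any subsequence of sample sizes.

**Corollary 1** (Validity uniformly over dimensions). *Fix $\delta,M>0$ and $\alpha<\alpha_\star$. Let $\mathcal Q$ consist of all laws on $\mathbb R^d$, for all $d\ge1$, with covariance $\Sigma\neq0$ and*
$$\sup_{\|h\|=1}E|\langle X-EX,h\rangle|^{2+\delta}\le M\|\Sigma\|_{\rm op}^{1+\delta/2}.$$
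*The infimum over $\mathcal Q$ of the coverage of Efron's ball for the mean has limit inferior at least $1-\alpha$.*

### 5.2 The quantile comparison behind the result

Let $\xi,\xi_1,\xi_2,\dots$ be iid copies of $(N-1)^2-1$, where $N\sim\mathrm{Poisson}(1)$. Write $D\in\mathcal D$ if $D$ is a weak limit of finite sums $\sum_ic_i\xi_i$ with $c_i\ge0$ and $\sum_ic_i^2$ bounded. This class contains the centered normal laws. It is closed under positive scaling and independent sums.

Let $g',g_0,g_1,\dots$ be iid standard normal variables, independent of $D$. For $\tau,\tau'\ge0$ and square-summable sequences $\lambda_k\ge0$ and $a_k\in\mathbb R$, set
$$V:=\tau g_0+\sum_{k\ge1}\lambda_k(g_k^2-1),\qquad V^\sharp:=V+\tau'g'+\sum_{k\ge1}a_kg_k. \tag{2}$$

We will show that, after rescaling, $T-\operatorname{tr}K$ behaves like $V$ and $T^\sharp-\operatorname{tr}K$ behaves like $V^\sharp+D$. The term $D$ comes from the longest observations. It can be discrete and strongly skewed, and adding it can lower an upper quantile. The next result rules this out at high levels.

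**Proposition 1** (Quantile comparison). *Let $D\in\mathcal D$.*

*(i) If $D$ is not almost surely zero, then $\Pr(D>0)\ge\alpha_\star$.*

*(ii) For all $t$, $\Pr(V^\sharp+D>t)\ge\min\{\Pr(V>t),\alpha_\star\}$.*

## 6 Study of the confidence sets in our example

**Example 1** (continued). Let $\epsilon_g$ be the $L^2(P_{0,U})$ error of $g_n$, and let $\epsilon_p$ be the $L^2(\lambda\times P_{0,U})$ error of $p_n$. Up to an additive constant,
$$\dot\nu_n^*(h)-\dot\nu_0^*(h)=a\,(g_n^{-1}-g_0^{-1})\{h(y)-m_{0,h}\}+(1-a/g_n)(m_{n,h}-m_{0,h}).$$
For $\|h\|\le1$, we have $E_0[h(Y)^2\mid A=1,U]\le M$ and $\|m_{n,h}-m_{0,h}\|_{L^2(P_{0,U})}\le\epsilon_p$. Hence the supremum in (C1) is $O(\epsilon_g^2+\epsilon_p^2)$. The expression in (C2) equals $E_0[(1-g_0/g_n)(m_{n,h}-m_{0,h})]$, so its supremum is at most $M\epsilon_g\epsilon_p$.

Theorem 1 therefore applies when both nuisance estimators are consistent and $\epsilon_g\epsilon_p=o_p(n^{-1/2})$. These are the requirements that Luedtke and Chung obtain for fixed $\beta$. For a discrete outcome, no regularization is needed.

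For a general outcome, take $\beta_{n,k}=1\{k\le J_n\}$. The 95% set is valid for every sequence $J_n\to\infty$, including sequences with $J_n\gg n$.

Coverage is asymptotically exact at all levels if the basis is uniformly bounded, $\nu(P_0)\ge c>0$ and $J_n=o(n)$. Indeed, $\sum_iK_{ii}^2=O(nJ_n^2)$. By (1) and the law of large numbers, $\operatorname{tr}K$ is of exact order $nJ_n$. Thus $\|K\|_{\rm F}^2\ge(\operatorname{tr}K)^2/J_n$ is at least of order $n^2J_n$, and Theorem 1(ii) applies.

Finally, $\widehat\zeta_n\le v_n/\alpha=O_p(J_n)$. Suppose $\nu(P_0)$ is known to lie in an ellipsoid $\{h:\sum_kk^{2u}\langle h,h_k\rangle^2\le C\}$. In the spirit of Castillo and Nickl (2013), intersect $\mathcal C_n$ with this ellipsoid. The result has diameter $O_p\{(J_n/n)^{1/2}+J_n^{-u}\}$. With $J_n\asymp n^{1/(2u+1)}$, this is the rate $n^{-u/(2u+1)}$ of the regularized one-step estimator.

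## 7 Discussion

Square integrability of the EIF is needed for a Gaussian limit, but a 95% bootstrap set does not need it. The bounded covariance operator supplied by pathwise differentiability is enough. Theorems 1 and 2 settle every level except $5/(2e)$ itself.

Our proofs use the independence of the training and evaluation samples, so they do not cover the cross-fitted bootstrap. Both halves of the data can still be used. With a deterministic $\beta_n$, compute a radius at level $1-\alpha/2$ on each split. By the triangle inequality, the average of the two radii gives a valid set around the cross-fitted estimator. It would be useful to know when this Bonferroni step can be dropped.

# Appendices

## A Proofs for Section 5.2

The main step is to find a bounded increasing function whose expectation at any $D\in\mathcal D$ is at least its value at zero.

**Lemma S1.** *Let $\rho:=e^{-1/3}$ and $F(x):=(1-\rho e^{-x})_+^2$. Then $EF(D)\ge F(0)$ for all $D\in\mathcal D$. Moreover, $F(0)=0.08035\ldots>\alpha_\star$.*

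*Proof.* We show that for each $c>0$ there is a $\gamma>0$ such that
$$E[F(x+c\xi)\mid\xi\ne0]\ge F(\gamma x)\quad\text{for all }x. \tag{S1}$$
For $D$ independent of $\xi$, this bounds $EF(D+c\xi)$ below by a convex combination of $EF(D)$ and $EF(\gamma D)$. The lemma follows for finite sums by induction on the number of terms. It extends to weak limits because $F$ is bounded and continuous.

*Reduction to two points.* The variable $\xi$ has mean $0$, variance $3$ and values $-1,0,3,8,15,\dots$. Let $\xi_+$ have the law of $\xi$ given $\xi>0$, and set
$$m:=E\xi_+=\frac1{e-5/2}=4.5812\ldots,\qquad p:=\Pr(\xi>0\mid\xi\ne0)=\frac1{1+m}=0.17917\ldots$$
Take $r$ with $Ee^{-c\xi_+}\le r<1$. Let $R$ equal $r$ with probability $p$ and $e^c$ otherwise, and put
$$\psi(y):=1-\{E(1-yR)_+^2\}^{1/2}.$$
By Jensen's inequality, the left side of (S1) is at least $\{1-\psi(\rho e^{-x})\}^2$. It is therefore enough to choose $r$ and $\gamma$ so that
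$$\psi(y)\le\rho(y/\rho)^\gamma\quad\text{for all }y>0. \tag{S2}$$

We have
$$\psi(y)\le\min\{yER,\ 1-\sqrt p\,(1-ry),\ 1\}.$$
Let $\gamma_0:=1/\{1+3\log(1/r)\}$, so that $\rho(y/\rho)^{\gamma_0}=(ry)^{\gamma_0}$. For $\gamma\in[\gamma_0,1]$, the right side of (S2) is concave, increasing, and at least one at $y=1/r$. So it suffices to find such a $\gamma$ and a point $y_1\le1/r$ for which
$$\text{(S2) holds on }(0,y_1]\qquad\text{and}\qquad1-\sqrt p\,(1-ry_1)\le\rho(y_1/\rho)^\gamma. \tag{S3}$$

*Case $c\ge1/4$.* The function $c\mapsto Ee^{-c(\xi_+-3)}$ is decreasing. At $c=1/4$ it equals
$$m\,(1/6+e^{-5/4}/24+e^{-3}/120+\cdots)<0.821<e^{-0.19}.$$
We may thus take $r=e^{-3c-0.19}$. Let $\gamma=\gamma_0$, $y_1=\frac34e^{-c}$ and $\varepsilon=e^{-4c-0.19}$. Since $\psi(y)\le yER$ and $\gamma\le1$, (S3) follows from
$$\max\big\{\tfrac34(1-p+p\varepsilon),\ 1-\sqrt p\,(1-\tfrac34\varepsilon)\big\}\le\exp\Big\{-\frac{4c+0.19+\log(4/3)}{9c+1.57}\Big\}.$$
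Both sides decrease in $c$, so the following values prove the inequality.

| Range of $c$ | Left side at the left endpoint | Right side at the right endpoint |
|---|---|---|
| $[0.25,\,0.3]$ | $<0.674$ | $>0.675$ |
| $[0.3,\,0.5]$ | $<0.656$ | $>0.664$ |
| $[0.5,\,\infty)$ | $<0.631$ | $e^{-4/9}>0.641$ |

*Case $c\le1/4$.* Let $t:=m(e^c-1)\le1.31$ and $r:=1/(1+t)$.

We first check that this $r$ is allowed. Let $M(u):=E(1+u)^{-\xi_+}$, and let $E_u$ denote expectation under the law tilted by $(1+u)^{-\xi_+}$. Put $\eta:=\xi_+-3\ge0$. The ratio $E_u\eta^2/E_u\eta$ is the mean of a tilt of the size-biased law of $\eta$, so it decreases in $u$. At $u=0$ it is $\{(3e-7)m+9\}/(m-3)<10$. Hence
$$E_u[\xi_+(\xi_++1)]\le12+17E_u\eta\le2(3+E_u\eta)^2 .$$
This says that $MM''\le2(M')^2$, so $1/M$ is convex. Thus $1/M(u)\ge1+mu$, and taking $u=e^c-1$ gives $Ee^{-c\xi_+}\le r$.

Next, $\log\psi$ is concave in $\log y$ on $(0,e^{-c}]$. On this interval, put $j:=1-yER^2/ER\in(0,1)$, $k:=1-\psi(y)$ and $\theta:=(ER)^2/ER^2\le1$. Then $k^2=1-\theta+\theta j^2$, and
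$$\frac{y\psi'(y)}{\psi(y)}=\frac{j(1+k)}{k(1+j)} .$$
Since $k\ge j$, this ratio is at most one. Since also $dk/dj\le1$, its logarithmic derivative in $j$ is at least $\{j(1+j)\}^{-1}-\{k(1+k)\}^{-1}\ge0$. So the ratio is nonincreasing in $y$.

Take $y_1:=e^{-c}>\rho$ and $\gamma:=\rho\psi'(\rho)/\psi(\rho)$. Concavity gives $\psi(y)\le\psi(\rho)(y/\rho)^\gamma$ on $(0,y_1]$. Also, $\psi(y_1)=1-\sqrt p(1-ry_1)$. It remains to show that $\psi(\rho)\le\rho$ and $\gamma\ge\gamma_0$. Direct calculation gives
$$\delta:=ER-1=\frac{pt^2}{1+t},\qquad v:=\operatorname{var}R=\frac{t^2(1+pt)^2}{m(1+t)^2}.$$
With $a:=1-\rho-\rho\delta>0$,
$$\{1-\psi(\rho)\}^2=a^2+\rho^2v\ge(1-\rho)^2+\rho\{\rho v-2(1-\rho)\delta\}.$$
The ratio $v/\delta=(1+pt)^2/\{(1-p)(1+t)\}$ decreases on $(0,1.31]$ and exceeds $0.80$ at the right endpoint. As $2(1-\rho)/\rho<0.80$, we obtain $\psi(\rho)\le\rho$. Consequently,
$$\gamma\ge\psi'(\rho)=\frac{(1+\delta)a-\rho v}{(a^2+\rho^2v)^{1/2}}\ge\Lambda(t):=\frac{1-\rho v/a}{(1+\rho^2v/a^2)^{1/2}} .$$
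Both $\Lambda(t)$ and $\gamma_0(t)=1/\{1+3\log(1+t)\}$ decrease on $(0,1.31]$. Three ranges cover this interval.

- On $[1,1.31]$, we have $\Lambda(1.31)>0.37>0.33>\gamma_0(1)$.
- On $[1/2,1]$, we have $\Lambda(1)>0.55>0.46>\gamma_0(1/2)$.
- On $(0,1/2]$, we have $a>0.262$ and $v\le t^2/m$. Hence $1-\Lambda\le\rho v/a+\rho^2v/(2a^2)\le1.42t^2\le t$. The function $1-\gamma_0$ is concave, vanishes at zero and exceeds $1/2$ at $t=1/2$, so it is at least $t$.

Thus $\gamma\ge\gamma_0$ throughout. ∎

The next lemma uses Ehrhard's (1983) inequality in the following form. If $Y$ is a convex function of a standard Gaussian vector, then $t\mapsto\Phi^{-1}\{\Pr(Y\le t)\}$ is concave. The device of differentiating a Gaussian quadratic form in its coefficients follows Székely and Bakirov (2003).

**Lemma S2.** *Let $Y=\tau g_0+\sum_{k=1}^m\{\lambda_k(g_k^2-1)+a_kg_k\}$, with $\tau>0$ and $\lambda_k\ge0$.*

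*(i) If $\Pr(Y>q)=\alpha$, there is a $\theta>0$ such that $\Pr(Y>q-x)\ge\Phi(\theta x-z_\alpha)$ for all $x$. Here $z_\alpha:=\Phi^{-1}(1-\alpha)$.*

*(ii) As long as $t\ge2\max_k\lambda_k$, the probability $\Pr(Y>t)$ is nondecreasing in $\tau$ and in each $|a_k|$. If all $a_k=0$, it is also nondecreasing in each $\lambda_k$.*

*Proof.* The function $z(t):=\Phi^{-1}\{\Pr(Y\le t)\}$ is smooth, strictly increasing and concave. Bounding it by its tangent at $q$ gives (i).

Since $z(Y)$ is standard normal, Jensen's inequality gives $z(EY)\ge0$. So the density $\Phi'(z)z'$ of $Y$ is nonincreasing to the right of $EY$. The same argument applies to $Y+\lambda\chi_2^2$, with $\lambda\ge0$ and an independent chi-squared variable. Its density $f_\lambda$ is therefore nonincreasing on $[2\lambda,\infty)$.

For imaginary $u$,
$$\log Ee^{uY}=\frac{\tau^2u^2}2+\sum_k\Big\{-\lambda_ku-\frac12\log(1-2\lambda_ku)+\frac{a_k^2u^2}{2(1-2\lambda_ku)}\Big\}.$$
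Differentiate in $\tau^2$, in $a_k^2$, or, when $a_k=0$, in $\lambda_k$. Each derivative is a nonnegative multiple of $u^2/(1-2\lambda u)$, with $\lambda\in\{0,\lambda_k\}$. By Fourier inversion, the corresponding derivative of $\Pr(Y>t)$ is the same multiple of $-f_\lambda'(t)$, which is nonnegative. ∎

*Proof of Proposition 1.* For (i), we first note that
$$\Pr(\xi>-x)\ge\alpha_\star F(x)/F(0)\quad\text{for all }x .$$
The right side vanishes for $x\le-1/3$. The left side equals $\alpha_\star$ on $(-1/3,0]$, equals $1-1/e>F(1)$ on $(0,1]$, and equals one beyond.

Consider sums converging to $D$. If their largest coefficient tends to zero, then $D$ is normal and $\Pr(D>0)=1/2$. Otherwise, passing to a subsequence shows that $D=c\xi+D'$ in law, with $c>0$ and an independent $D'\in\mathcal D$. Lemma S1 then gives
$$\Pr(D>0)\ge\alpha_\star EF(D'/c)/F(0)\ge\alpha_\star .$$

The inequality in (ii) passes to weak limits, first at continuity points and then everywhere by right continuity. So we may assume that $\tau>0$ and that all sums are finite. Let $\alpha:=\min\{\Pr(V>t),\alpha_\star\}$, and let $q\ge t$ satisfy $\Pr(V>q)=\alpha$.

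Let $\lambda_{\max}:=\max_k\lambda_k$. By Lemma S2(ii), shrinking $\tau$ and the other $\lambda_k$ to zero gives
$$\Pr(V>2\lambda_{\max})\ge\Pr(g_1^2>3)=0.0832\ldots>\alpha_\star .$$
This bound is immediate if $\lambda_{\max}=0$. Hence $q\ge2\lambda_{\max}$, and Lemma S2(ii) gives $\Pr(V^\sharp>q)\ge\alpha$. So the point $q^\sharp$ with $\Pr(V^\sharp>q^\sharp)=\alpha$ is at least $t$. By Lemma S2(i),
$$\Pr(V^\sharp+D>t)\ge E\,\Phi(\theta D-z_\alpha).$$

Now $A(x):=\min\{1,[F(0)\Phi(x-z_\alpha)/\alpha]^{1/2}\}$ is a distribution function. Its density is log-concave, because $(\log\Phi)''>-1$. Hence $1-A$ is log-concave. It equals $\rho$ at zero and has negative derivative there, so $1-A(x)\le\rho e^{-\theta'x}$ for some $\theta'>0$. It follows that
$$\Phi(x-z_\alpha)\ge\alpha F(\theta'x)/F(0).$$
Lemma S1 now gives $E\,\Phi(\theta D-z_\alpha)\ge\alpha$. ∎

## B Proofs for Section 5.1, and supporting lemmas

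**Lemma S3** (Poissonization). *There is a coupling of $W$ with a vector $w$ of iid centered $\mathrm{Poisson}(1)$ variables that has the following property. If $K$ is positive semidefinite, $\|K\|_{\rm F}=O(1)$ and $\mathbf 1^\top K\mathbf 1=o(n)$, then*
$$(W-\mathbf 1)^\top K(W-\mathbf 1)=w^\top Kw-\frac{\operatorname{tr}K}n\sum_iw_i+o_p(1).$$

*Proof.* Draw indices $I_1,I_2,\dots$ uniformly from $\{1,\dots,n\}$. Let $W$ count the first $n$ draws. Let $w+\mathbf 1$ count the first $N$ draws, where $N\sim\mathrm{Poisson}(n)$ is independent. Then $\sum_iw_i=N-n$. We condition on $N$ and may assume that $N-n=O(\sqrt n)$.

Put $y_l:=e_{I_l}-\mathbf 1/n$ and $v_k:=\sum_{l\le k}y_l$. Then $W-\mathbf 1=v_n$ and $w=v_N+(N-n)\mathbf 1/n$. We have
$$E(\mathbf 1^\top Kv_N)^2\le(N/n)\|K\mathbf 1\|^2\le(N/n)\|K\|_{\rm op}\mathbf 1^\top K\mathbf 1=o(n),$$
so $w^\top Kw=v_N^\top Kv_N+o_p(1)$.

Expand $v_N^\top Kv_N-v_n^\top Kv_n$. It has $O(n^{3/2})$ cross terms $y_l^\top Ky_{l'}$ with $l'<l$. These are centered and uncorrelated, with variances at most $\|K\|_{\rm F}^2/n^2$. It also has $|N-n|$ iid diagonal terms, with mean $\{\operatorname{tr}K+o(1)\}/n$ and variance at most $\|K\|_{\rm F}^2/n$. The difference is therefore $(N-n)\operatorname{tr}K/n+o_p(1)$. ∎

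The next lemma is the martingale argument of Hall (1984), with a linear term added.

**Lemma S4.** *For each $n$, let $\eta_1,\dots,\eta_n$ be iid. Let $f$ be a symmetric kernel with $Ef(x,\eta_1)=0$, and let $\|f\|_{\rm op}$ be the norm of its integral operator. Put $f_2(x):=Ef(x,\eta_1)^2$. Let $l(\eta_i)$ be centered variables that satisfy Lindeberg's condition. Suppose that $2n^2Ef^2\to\tau^2$, $nEl^2\to\tau_1^2$, and*
$$n^2Ef^4+n^3Ef_2^2+n\|f\|_{\rm op}\to0 .$$
*Then $\sum_{i\ne j}f(\eta_i,\eta_j)+\sum_il(\eta_i)\rightsquigarrow N(0,\tau^2+\tau_1^2)$.*

*Proof.* The statistic is a sum of martingale differences $2\sum_{i<j}f(\eta_i,\eta_j)+l(\eta_j)$. They satisfy Lindeberg's condition, since
$$\sum_jE\Big\{\sum_{i<j}f(\eta_i,\eta_j)\Big\}^4\le n^2Ef^4+3n^3Ef_2^2 .$$
The sum of their conditional variances has mean tending to $\tau^2+\tau_1^2$. Its random part has three components.

- The terms $f_2(\eta_i)$ contribute variance $O(n^3Ef_2^2)$.
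- The terms $E_\eta[f(\eta_i,\eta)f(\eta_{i'},\eta)]$, $i\neq i'$, contribute $O(n^4\|f\|_{\rm op}^2Ef^2)$.
- The terms $E_\eta[f(\eta_i,\eta)l(\eta)]$ contribute $O(n^3\|f\|_{\rm op}^2El^2)$.

All three vanish, so the martingale central limit theorem applies. ∎

*Proof of Theorem 5.* As in Bai and Saranadasa (1996), we separate the diagonal of $K$ from the rest. It suffices to prove each claim along a further subsequence of any given subsequence.

**Step 1: splitting and truncation.** If $\Sigma$ is Hilbert–Schmidt, let $(\lambda_k,u_k)$ be its eigenpairs with $\lambda_k>0$. Let $\Pi$ project onto the first $m_n$ eigenvectors, or onto all of them if there are fewer. Here $m_n\to\infty$ slowly enough that $\|\Pi(\Sigma_n-\Sigma)\Pi\|_{\rm HS}\to0$. If $\Sigma$ is not Hilbert–Schmidt, let $\Pi=0$ and treat all sums over $k$ as empty.

Put $X':=\Pi X$, $X'':=X-X'$ and $\sigma^2:=\|\operatorname{cov}X''\|_{\rm op}$. Then $\sigma$ is bounded, and $\sigma\to0$ in the Hilbert–Schmidt case. For fixed $m$,
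$$E\Big\{\sum_{m<k\le m_n}\langle X_1,u_k\rangle\langle X_2,u_k\rangle\Big\}^2\to\sum_{k>m}\lambda_k^2. \tag{S4}$$

For $L\ge1$, let $b$ solve $nE\min(\|X\|^4/b^4,1)=L$. A solution exists for large $n$, because (A2) and $\Sigma\ne0$ give $\liminf_n\Pr(X\ne0)>0$. Note that $\Pr(\|X\|>b)\le L/n$. Define
$$\ell:=\|X\|^21\{\|X\|\le b\},\quad Y:=X''1\{\|X\|\le b\},\quad\mu:=EY,\quad\widetilde Y:=Y-\mu,\quad C:=\operatorname{cov}Y,$$
$$s^2:=n^2+2n^2\|C\|_{\rm HS}^2+Lb^4 .$$
Then $\|C\|_{\rm op}\le\sigma^2$ and $nE\ell^2\le Lb^4\le s^2$. Since $EX''=0$, Cauchy–Schwarz gives $\|\mu\|^2\le\sigma^2L/n$.

For fixed $L$, we have $n\sigma^2/s\to0$. This is clear in the Hilbert–Schmidt case. In the other case, (A2) gives $C\to\Sigma$ weakly, so $\|C\|_{\rm HS}\to\infty$. We may therefore let $L=L_n\to\infty$ so slowly that
$$L=o(n),\qquad L^3n\sigma^2=o(s). \tag{S5}$$

Let $I:=\{i:\|X_i\|>b\}$, and define
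$$\Delta^2:=\sum_iK_{ii}^2,\qquad\Delta_I^2:=\sum_{i\in I}K_{ii}^2,\qquad G:=s+\Delta .$$
The sum $\sum_i\min(\|X_i\|^4/b^4,1)$ has mean $L$ and variance at most $L$. The sum $s^{-2}\sum_i\ell_i^2$ has variance at most $1/L$. Hence
$$\Delta^2\ge Lb^4\{1+o_p(1)\},\qquad\Delta^2=\Delta_I^2+nE\ell^2+o_p(s^2). \tag{S6}$$

**Step 2: the long observations matter only on the diagonal.** Let $w_i$ be iid weights, independent of the data, with $Ew_i^2=1$. The choice $w_i\equiv1$ is allowed. Put
$$k_{ij}:=\langle X_i',X_j'\rangle+\langle\widetilde Y_i,\widetilde Y_j\rangle .$$
We claim that
$$\sum_{i\ne j}w_iw_jK_{ij}=\sum_{i\ne j}w_iw_jk_{ij}+o_p(G),\qquad\|K\|_{\rm F}=O_p(G). \tag{S7}$$

Replacing $X''$ by $Y$ changes the first sum by
$$\sum_{i\in I}w_i\Big\langle X_i'',\sum_{j\ne i}w_j(X_j''+Y_j)\Big\rangle .$$
The inner sum is independent of $(X_i,w_i)$. Its projection on any unit vector has second moment at most $4n\sigma^2+n^2\|\mu\|^2\le5Ln\sigma^2$. Also, $E|I|\le L$ and $\|X_i''\|\le\Delta^{1/2}$. The change is therefore $\Delta^{1/2}O_p\{(L^3n\sigma^2)^{1/2}\}$, which is $o_p(G)$ by (S5).

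Replacing $Y$ by $\widetilde Y$ changes the sum by
$$2\sum_{i\ne j}w_iw_j\langle\mu,\widetilde Y_j\rangle+\|\mu\|^2\sum_{i\ne j}w_iw_j=O_p(n^{3/2}\sigma\|\mu\|+n^2\|\mu\|^2)=o_p(s).$$
This proves the first claim.

For the second, $\sum_{i\ne j}\langle X_i',X_j'\rangle^2=O_p(n^2)$ by (S4). In $\sum_{i\ne j}\langle X_i'',X_j''\rangle^2$, the pairs that meet $I$ contribute $\Delta\,O_p(Ln\sigma^2)$. The remaining pairs have expected sum at most $n^2(\|C\|_{\rm HS}+\|\mu\|^2)^2=O(s^2)$. This proves (S7).

The terms of $T$ involving $R_n$ are $O_p(n^{3/2}\|R_n\|+n^2\|R_n\|^2)=o_p(n)$. Since the kernel $k_{ij}$ is degenerate,
$$T=\operatorname{tr}K+sS+o_p(G),\qquad sS:=\sum_{i\ne j}k_{ij}=O_p(n+n\|C\|_{\rm HS}). \tag{S8}$$
Likewise, $\mathbf 1^\top K\mathbf 1=\operatorname{tr}K+O_p(G)=O_p(\sqrt n\,G)$, because $\operatorname{tr}K\le\sqrt n\,\Delta$.

**Step 3: expansion of the bootstrap statistic.** Apply Lemma S3 to $K/G$, conditionally on the data, and put $\xi_i:=w_i^2-1$. We have
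$$\operatorname{tr}K-nE\ell=\sum_{i\in I}K_{ii}+\sum_i(\ell_i-E\ell)=O_p(\sqrt L\,\Delta+s)=o_p(\sqrt n\,G).$$
Together with (S7), this gives
$$T^\sharp=\operatorname{tr}K+sS^\sharp+D_n+o_p(G), \tag{S9}$$
where
$$sS^\sharp:=\sum_{i\ne j}w_iw_jk_{ij}+\sum_i(\ell_i\xi_i-w_iE\ell),\qquad D_n:=\sum_{i\in I}K_{ii}\xi_i .$$

In $S^\sharp$ only, replace the weights with $i\in I$ by fresh independent copies. The change has second moment at most a constant times
$$s^{-2}\big\{n^2E[k_{12}^21\{1\in I\}]+L(E\ell)^2\big\}.$$
This tends to zero. Indeed, $\langle X_1',X_2'\rangle^2$ is uniformly integrable by (A2) and (S4), $\widetilde Y_1=-\mu$ when $1\in I$, and $(E\ell)^2\le s^2/n$. So (S9) still holds, and now $S^\sharp$ and $D_n$ are independent given the data.

**Step 4: limits of $S$ and $S^\sharp$.** Let $e_k:=\langle X,u_k\rangle/\lambda_k^{1/2}$. Pass to a subsequence along which
$$\frac ns\to\kappa,\quad\frac{2n^2\|C\|_{\rm HS}^2}{s^2}\to\tau^2,\quad\frac{nE\ell^2}{s^2}\to\varsigma^2,\quad\frac{n(E\ell)^2}{s^2}\to\varsigma_0^2,\quad\frac{\sqrt n\,E[\ell e_k]}s\to a_k .$$

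The kernel $f=\langle\widetilde Y_1,\widetilde Y_2\rangle/s$ meets the conditions of Lemma S4. Indeed, $\|\widetilde Y\|\le2b$, so
$$n^2Ef^4\le\frac{8b^4}{s^2}\le\frac8L,\qquad n^3Ef_2^2\le\frac{2n\sigma^2b^2}{s^2},\qquad n\|f\|_{\rm op}\le\frac{n\sigma^2}s .$$
Up to constants, the same bounds hold for $(t_1w_1w_2+t_2w_1'w_2')f$, where $w'$ is an independent copy of the weights and $t_1,t_2\in\mathbb R$.

The sums $n^{-1/2}\sum_iw_ie_{k,i}$ satisfy Lindeberg's condition by (A2). So does $s^{-1}\sum_i(\ell_i\xi_i-w_iE\ell)$, because $\ell\le b^2=o(s)$. Since $E\xi_i^2=3$ and $Ew_i\xi_i=1$, this last sum has limiting variance $3\varsigma^2-\varsigma_0^2$. Its limiting covariances with the former sums are the $a_k$. Finally,
$$\frac1n\sum_{i\ne j}w_iw_je_{k,i}e_{k,j}=\Big(n^{-1/2}\sum_iw_ie_{k,i}\Big)^2-1+o_p(1),$$
and the same holds with $w_i\equiv1$.

Apply Lemma S4 and the Cramér–Wold device with finitely many $k$, and control the remaining $k$ by (S4). This gives $S\rightsquigarrow V$. It also shows that two copies of $S^\sharp$, computed from the same data and independent weights, converge jointly to independent copies of $V^\sharp$. Here $V$ and $V^\sharp$ have the form (2), with coefficients $\kappa\lambda_k$ and
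$$(\tau')^2+\sum_ka_k^2=3\varsigma^2-\varsigma_0^2\ge2\varsigma^2 .$$
For bounded continuous $\varphi$, it follows that $E^\sharp\varphi(S^\sharp)\to E\varphi(V^\sharp)$ in mean square (cf. Bücher and Kojadinovic, 2019). So the conditional law of $S^\sharp$ converges in probability to the law of $V^\sharp$.

**Step 5: proof of (i) and (ii).** Let $p_n:=\Pr^\sharp(T^\sharp\ge T)$. Then $T\le\widehat q$ if $p_n>\alpha$, and $T>\widehat q$ if $p_n<\alpha$.

Put $\omega_n:=s/(s+\Delta_I)$, and let $\mathcal L_n$ be the conditional law of $D_n/(s+\Delta_I)$. By (S6), (S8) and (S9),
$$\frac{T^\sharp-T}{s+\Delta_I}=\omega_n(S^\sharp-S)+\frac{D_n}{s+\Delta_I}+o_p(1).$$
The laws $\mathcal L_n$ lie in the compact set of laws in $\mathcal D$ with variance at most $3$. Fourth moments are bounded on this set, so the variance is continuous on it. Pass to a subsequence along which
$$(S,\omega_n,\mathcal L_n)\rightsquigarrow(S_\infty,\omega,\mathcal L).$$
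Then $S_\infty$ has the law of $V$, and $\mathcal L$ has variance $3(1-\omega)^2$.

By Skorokhod's representation, we may take this convergence to be almost sure, together with that of the conditional laws of $S^\sharp$ and of the error term. The portmanteau theorem then gives
$$\liminf_np_n\ge\Pr\{\omega(V^\sharp-S_\infty)+D>0\mid S_\infty,\omega,\mathcal L\}.$$
Here $D\sim\mathcal L$, and $V^\sharp$ is drawn independently of everything else. There are three cases.

- If $\omega=0$, then $D$ has positive variance. The bound is at least $\alpha_\star$ by Proposition 1(i).
- If $\omega>0$ and $V$ is nondegenerate, the bound is at least $\min\{\overline F_V(S_\infty),\alpha_\star\}$ by Proposition 1(ii). The survival function $\overline F_V$ of $V$ is continuous, so $\overline F_V(S_\infty)$ is uniform on $(0,1)$.
- If $\omega>0$ and $V=0$, then $\kappa=\tau=0$, so $Lb^4/s^2\to1$. By (S6), either $\varsigma>0$ or $\omega\le1/2$. Also, $V^\sharp$ is centered normal with variance at least $2\varsigma^2$. So $\omega V^\sharp+D$ is a nonzero member of $\mathcal D$, and the bound is at least $\alpha_\star$.

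For $\alpha<\alpha_\star$, Fatou's lemma now gives $\limsup_n\Pr(p_n\le\alpha)\le\alpha$. This proves (i).

Under the condition of (ii), (S7) gives $\Delta=o_p(G)$, and hence $\Delta=o_p(s)$. By (S6), $\varsigma=0$, $\omega=1$ and $\kappa^2+\tau^2=1$. So $V^\sharp$ and $V$ have the same continuous law, and $p_n$ is asymptotically uniform. This proves (ii).

**Step 6: proof of (iii).** The law of large numbers, applied to finite-dimensional projections, gives $\operatorname{tr}K/n\to\infty$ in probability. By (S6), $\sqrt L\,b^2=O_p(\Delta)$. Also, $\Delta\le\operatorname{tr}K$. Hence
$$nE\ell=\sum_i\ell_i+O_p(\sqrt L\,b^2)=O_p(\operatorname{tr}K),\qquad n^2\|C\|_{\rm HS}^2\le n\sigma^2\cdot nE\ell=o_p\{(\operatorname{tr}K)^2\}.$$
It follows that $G=o_p(\operatorname{tr}K)+O_p(\Delta)$, and (S8) gives $T/\operatorname{tr}K\overset p\to1$.

Next, $E^\sharp T^\sharp=\sum_i\|X_i-\bar X\|^2\le\operatorname{tr}K$, so Markov's inequality gives $\widehat q\le\operatorname{tr}K/\alpha$. If $\max_iK_{ii}=o_p(\operatorname{tr}K)$, then $\Delta$ and $G$ are both $o_p(\operatorname{tr}K)$. In that case (S9) gives $\widehat q/\operatorname{tr}K\overset p\to1$.

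**Step 7: proof of (iv).** Now $T^\sharp=(w-\bar w\mathbf 1)^\top K(w-\bar w\mathbf 1)$. We have $\bar w=O_p(n^{-1/2})$, $\mathbf 1^\top K\mathbf 1=O_p(\sqrt n\,G)$ and $\|K\mathbf 1\|^2=O_p(\sqrt n\,G^2)$. Hence $T^\sharp=w^\top Kw+o_p(G)$.

Steps 3 and 4 apply with the term $w_iE\ell$ deleted and with $\xi_i$ uniform on $[-1,1]$. Since $Ew_i\xi_i=0$, we get $a_k=0$ and $(\tau')^2=\varsigma^2/3$. It remains to replace Proposition 1.

A nonzero limit $D$ of weighted sums of these $\xi_i$ is symmetric. It is also continuous, because it is either normal or has an independent uniform summand. So $\Pr(D>0)=1/2$.

For $z\ge0$, we have $\Phi(x-z)+\Phi(-x-z)\ge2\Phi(-z)$ for all $x$. Apply Lemma S2(i) to $V$, after the approximation used for Proposition 1, and average over the symmetric variable $\tau'g'+D$. This gives
$$\Pr(V^\sharp+D>t)\ge\min\{\Pr(V>t),1/2\}.$$
Steps 5 and 6 then go through with $1/2$ in place of $\alpha_\star$. ∎

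*Proof of Corollary 1.* Take any sequence of laws in $\mathcal Q$. Coverage is unchanged by translation, scaling, rotation and embedding in $\ell^2$. So we may assume that the mean is zero and that $\Sigma_n$ is diagonal, with nonincreasing entries starting at one.

Along a subsequence, each entry converges. If the limiting entries tend to zero, monotonicity makes the convergence uniform. Thus (A1) holds. The moment bound gives (A2), and Theorem 5(i) applies. ∎

## C Proofs for Section 4

*Proof of Theorems 1, 3 and 4.* Pass to a subsequence along which the convergences in (C1)–(C3) hold almost surely, and condition on the training sample. The additional $o_p$ conditions in Theorems 1(ii) and 3 can be made to hold conditionally in the same way.

For large $n$, (C1) and (C2) show that $\dot\nu_n^*$ is bounded as a map into $L^2(P_0)$. Hence $\langle\phi_n,h\rangle=\dot\nu_n^*(\Gamma_nh)$ almost surely. Let $B_nh:=\langle\phi_n-P_0\phi_n,h\rangle$. By (C1), $\|B_n-\dot\nu_0^*\Gamma_n\|_{\rm op}\to0$. By (C3), $\Gamma_n$ converges strongly to the identity.

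So $B_nh\to\dot\nu_0^*(h)$ in $L^2(P_0)$ for every $h$. This gives (A2). It also gives the weak convergence of the uniformly bounded operators $\Sigma_n=B_n^*B_n$ to $\Sigma=\dot\nu_0\dot\nu_0^*\ne0$. If $\Sigma$ is Hilbert–Schmidt, then $\dot\nu_0$ is compact. In that case $\|\Gamma_n\dot\nu_0-\dot\nu_0\|_{\rm op}\to0$, so $\Sigma_n\to\Sigma$ in operator norm. Thus (A1) holds.

Finally, $\widetilde\nu_n-\Gamma_n\nu(P_0)=\bar X+R_n$, where
$$\langle R_n,h\rangle=\langle\nu(\widehat P_n)-\nu(P_0),\Gamma_nh\rangle+P_0\dot\nu_n^*(\Gamma_nh).$$
By (C2), $\|R_n\|=o(n^{-1/2})$. Therefore $T=n^2\|\widetilde\nu_n-\Gamma_n\nu(P_0)\|^2$ and $\widehat q=n\widehat\zeta_n$. Theorem 5 gives the conclusions conditionally. Fatou's lemma and bounded convergence remove the conditioning. ∎

*Proof of Theorem 2.* **The distribution.** Divide the coordinates of $\ell^2$ into finite stages $r=1,2,\dots$. Divide stage $r$ into levels $j=1,\dots,r^2$. Within stage $r$, let $d_0$ be one plus the number of coordinates in earlier stages. Give level $j$ exactly
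$$d_j:=(r^3d_{j-1})^6$$
coordinates, so that $\sum_{j\ge1}d_j^{-1/3}\le1$.

For a coordinate $k$ in level $j$ of stage $r$, let $P_0$ place two atoms:

- a *spike* at $(n_rd_j)^{1/2}e_k$, with mass $1/(rn_rd_j)$;
- a *dip* at $-n_r^{1/2}d_j^{-1/3}e_k$, with mass $1/(rn_r)$.

The remaining mass is at zero.

In a sample of size $n=n_r$, let $A_k$ and $B_k$ count the spikes and dips in coordinate $k$ of stage $r$. Let $A_k^\sharp$ and $B_k^\sharp$ be the corresponding bootstrap counts. As $n_r\to\infty$ with the stage fixed, these finitely many counts converge jointly in total variation to a Poisson model. In that model the $A_k$ and $B_k$ are independent, with means $1/(rd_j)$ and $1/r$. Given these, the $A_k^\sharp$ and $B_k^\sharp$ are independent Poisson variables with means $A_k$ and $B_k$.

Set $n_0=1$. Choose $n_r>n_{r-1}$ so large that:

- the total variation distance above is at most $1/r$;
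- stage $r$ has total mass at most $2^{-r-1}/n_{r-1}$;
- stage $r$ contributes at most $2^{-r}$ to $E_0\|Z\|^{2-1/r}$.

Then $E_0\|Z\|^q<\infty$ for $0<q<2$. Since $Z$ has at most one nonzero coordinate, we also have $E_0\langle Z,h\rangle^2\le2\|h\|^2$.

**The parameter.** Let $\mathcal P$ consist of all $P\ll P_0$ with $\sup_{\|h\|=1}E_P\langle Z,h\rangle^2<3$, and let $\nu(P):=E_PZ$. We use Lemma 2 of Luedtke and Chung (2024). It gives pathwise differentiability for a parameter that is locally Lipschitz in Hellinger distance and that admits the defining expansion, with a bounded linear operator, along one submodel for each score in a dense set.

Here Cauchy–Schwarz shows that $\nu$ is Lipschitz in Hellinger distance. For bounded mean-zero $s$, the submodel $(1+\epsilon s)P$ lies in $\mathcal P$ for small $\epsilon$. Along it, the expansion is exact, with the bounded operator $s\mapsto E_P[s(Z)Z]$. So the model is locally nonparametric, and $\nu$ has EIF $z-\nu(P)$. The one-step estimator is the sample mean, and the suprema in (C1) and (C2) vanish.

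**Failure of coverage.** Take $n=n_r$ and let $r\to\infty$. With probability tending to one, no observation falls in a later stage. Later stages then contribute nothing to $T^\sharp$. Earlier stages contribute $O_p(d_0)$ to $T^\sharp/n$, by Markov's inequality. All of these stages contribute nonnegatively to $T$.

For stage $r$, we may work in the Poisson model. A coordinate $k$ in a level of size $d$ contributes the following amounts to $T/n$ and $T^\sharp/n$:
$$x_k=\big\{d^{1/2}A_k-d^{-1/3}B_k+(d^{-1/3}-d^{-1/2})/r\big\}^2,$$
$$x_k^\sharp=\big\{d^{1/2}(A_k^\sharp-A_k)-d^{-1/3}(B_k^\sharp-B_k)\big\}^2 .$$

The numbers of spikes in the $r^2$ levels are iid $\mathrm{Poisson}(1/r)$. So, with probability tending to one, three things happen. There are between $1$ and $2r$ spikes. The highest level $j$ containing a spike contains exactly one, say in coordinate $k_0$. That coordinate has no dip. Given the spikes, the coordinates fall into three groups.

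- *The coordinate $k_0$.* For $r\ge2$,
$$x_{k_0}\ge d_j+2(d_j^{1/6}-1)/r\ge d_j+r^2d_{j-1}.$$
In contrast, $x_{k_0}^\sharp=d_j(A_{k_0}^\sharp-1)^2$ is at most $d_j$ unless $A_{k_0}^\sharp\ge3$.
- *Other coordinates with a spike.* These lie in lower levels. The sum of their $x_k^\sharp$ has conditional mean at most $2rd_{j-1}+2$.
- *Coordinates without a spike.* The differences $x_k^\sharp-x_k$ are conditionally independent. They have nonpositive means, since $Ex_k^\sharp=d^{-2/3}/r\le Ex_k$. Each has variance $O(d^{-4/3})$, so the total variance is $O(\sum_{j\ge1}d_j^{-1/3})=O(1)$.

Hence, unless $A_{k_0}^\sharp\ge3$,
$$(T^\sharp-T)/n\le d_{j-1}\{O_p(r)-r^2\},$$
which is negative with probability tending to one. Returning to the original model, we conclude that
$$\Pr{}^\sharp(T^\sharp\ge T)\le\Pr\{\mathrm{Bin}(n,1/n)\ge3\}+o_p(1)=\alpha_\star+o_p(1).$$
For every $\alpha>\alpha_\star$, it follows that $T>\widehat q$ with probability tending to one along $(n_r)$. ∎
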